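\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Singular Value Edges and the Conditioning of Residual Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine when, and by how much, a skip connection controls the condition number of a Gaussian deep network.
Riedi, Balestriero and Baraniuk bounded this condition number for small weights, and proved that a skip connection improves it for one absolute value layer with a prescribed activation pattern.
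We find its exact wide limit for every depth, weight variance and skip strength, for ReLU, leaky-ReLU and absolute value activations, and for the activation patterns that the weights themselves produce.
The limit is finite precisely when the skip strength exceeds the root mean square gain of the bypassed layers.
Convergence holds simultaneously for exponentially many inputs and throughout a ball of fixed radius around the initial weights.
For ReLU, once the activation of the trained layer is included, the condition number is bounded at every variance.
We also prove a bound for all linear regions at once, valid at every width, which identifies the He variance as the threshold for deep blocks.

\medskip\noindent
{\bf Keywords}~ Deep Learning, Skip Connections, Singular Values, Condition Number, Gaussian Comparison
\end{abstract}

\section{Introduction}
\label{sec:intro}

Skip connections make deep networks easier to train \cite{He}.
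Riedi, Balestriero and Baraniuk \cite{RBB} proposed an explanation based on matrix perturbation.
The squared-error loss of a piecewise-affine network is piecewise quadratic in the weights of one layer, and the eccentricity of each piece is measured by the condition number $\kappa$ of
\begin{equation}\label{eq:M}
(M+\rho\,\Id)D,\qquad M=D_pW_p\cdots D_1W_1 .
\end{equation}
Here $W_1,\dots,W_p$ are the $n\times n$ weights of the layers after the trained one, and $\rho\ge0$ is the strength of a skip connection that bypasses them.
The diagonal \emph{gates} $D,D_1,\dots,D_p$ hold the slopes of the activation $\phi(t)=\max(t,\eta t)$.
The values $\eta=0$, $0<\eta<1$ and $\eta=-1$ give ReLU, leaky-ReLU and absolute value.

The central estimate of that paper \cite[Theorem 22]{RBB} bounds $\kappa(M+\Id)$ when $\|M\|<1$ or when all eigenvalues of $M+M^T$ exceed $-1$.
It is applied to weights of variance $\sigma^2/n$, with $p=1$ and gates fixed in advance.
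For absolute value and $\sigma^2<1/8$ this gives an asymptotic upper bound, and shows that the skip connection improves the condition number \cite[Theorems 38 and 42]{RBB}.
The ReLU bound \cite[Theorem 39]{RBB} needs $\sigma=O(1/n)$ when half of the units are inactive.

In this paper we replace these bounds by an exact limit. For $y>0$ put
\begin{equation}\label{eq:m}
\begin{gathered}
m(y)=\tfrac14\Big[(1+\eta^2)(1+2y)+\sqrt{(1-\eta^2)^2(1+2y)^2+4\eta^2}\,\Big],\\
\lambda(y)=\big(\sigma^2m(y)\big)^{p/2},\qquad
\beta(y)=\frac{\lambda(y)}{2\sqrt{y(1+y)}} .
\end{gathered}
\end{equation}
Thus $m(y)=y+\frac12$ for ReLU and $m(y)=y+1$ for absolute value. Define
\begin{equation}\label{eq:S}
Z_\pm(y)=\sqrt{\rho^2+\beta(y)^2}\pm(1+2y)\beta(y),\qquad
S_+=\inf_{y>0}Z_+(y),\qquad S_-=\sup_{y>0}Z_-(y).
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for Gaussian weights and the true gates, \emph{the largest and smallest singular values of $M+\rho\,\Id$ converge to $S_+$ and $S_-$}.
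The convergence is uniform over exponentially many inputs and over a fixed neighborhood of inputs and weights.
Moreover, $S_->0$ exactly when $\rho$ exceeds the \emph{gain}
\[
\gamma=\lambda(0)=\big(\sigma^2(1+\eta^2)/2\big)^{p/2}.
\]

We draw three conclusions.
First, for $\rho=1$ the limit $S_+/S_-$ is finite exactly when $\sigma^2$ is below the He variance $2/(1+\eta^2)$, whatever the depth.
It also decreases strictly in $\rho>\gamma$, in line with the experiments of \cite{RBB}.
Second, the condition number of the full matrix \eqref{eq:M} diverges without a skip connection.
With one, it stays bounded if and only if $\rho>\gamma$ or the activation is ReLU (Theorem~\ref{thm:improve}).
Third, $\|M\|\le\gamma\exp\big(O(\sqrt{p\log 2p})\big)$ on all linear regions at once, at every width (Theorem~\ref{thm:all}).

Several earlier works come close.
The bulk spectrum of residual Jacobians was computed by Tarnowski et al.\ \cite{Tar}, and the freeness behind such computations was justified by Pastur \cite{Pastur}, Yang \cite{Yang}, and Collins and Hayase \cite{CH}.
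A bulk law does not bound a condition number, since it ignores isolated singular values.
Zhao, Singh and Lucchi \cite{ZSL} bound condition numbers of linear residual networks.
Without a skip connection, the norm of the ReLU Jacobian is studied by Dadoun et al.\ \cite{Dad} for independent gates and by Berlyand et al.\ \cite{Ber} at a given input.
For gates \emph{independent} of the weights, convergence of the extreme singular values can be deduced from strong asymptotic freeness \cite{Sch,BBH}.
The limit is then an $R$-diagonal operator. Its spectral radius $\gamma$ is due to Haagerup and Larsen \cite{HL}, and its resolvent was analyzed by Haagerup, Kemp and Speicher \cite{HKS}.
We do not claim those cases as new.

True gates are a different matter once $\rho>0$.
With zero biases, ReLU and input $z=(1,\dots,1)^T$, the vector $Mz$ has no negative entry, and $\ip{z}{Mz}/\|z\|^2$ stays away from $0$.
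For independent gates this ratio tends to $0$.
The dependence therefore acts as a low-rank perturbation of order one, the kind that can create outliers.
We show that it creates none.
Our argument compares Gaussian processes layer by layer and gives explicit bounds at finite width and depth.

Bounds for all regions have been studied in the form of Lipschitz constants.
For networks with scalar output, the bound of Geuchen et al.\ \cite{Geu} loses a factor exponential in the depth.
Dirksen et al.\ \cite{Dir} remove this loss when the width is much larger than the input dimension $d$; for zero biases they assume $n\gtrsim dp^6\log(ep)$.
A residual block has $d=n$, and this is the case covered by Theorem~\ref{thm:all}.

Section~\ref{sec:background} collects the known results that we use, and Section~\ref{sec:model} describes the model.
Section~\ref{sec:disc} gives a deterministic perturbation bound, and Section~\ref{sec:gate} treats a single gate.
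Section~\ref{sec:random} combines the two and proves the main results.
Section~\ref{sec:conclusions} lists what remains open.

\section{Background}
\label{sec:background}

\subsection{Notation}

{\bf Singular values.}
We write $s_1(A)\ge\dots\ge s_n(A)$ for the singular values of $A$, and $\|A\|=s_1(A)$.
As in \cite{RBB}, $\kappa(A)$ is $s_1(A)$ divided by the smallest non-zero singular value.
We use the Hoffman--Wielandt inequality $\sum_i|s_i(A)-s_i(B)|^2\le\|A-B\|_F^2$, and Weyl's inequality $s_{i+r}(A)\le s_i(B)$ for $\operatorname{rank}(A-B)\le r$.

{\bf Gates.}
Fix $\eta\in[-1,1)$ and $n\ge2$.
A gate is a diagonal matrix with diagonal entries in $\{1,\eta\}$. Its \emph{active set} consists of the positions of the ones.
For $E\subset\{1,\dots,n\}$, a subscript $E$ restricts a vector or matrix to the rows in $E$, and $\R^E$ denotes the vectors supported on $E$.

\subsection{Gaussian matrices}

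\begin{prop}[Davidson and Szarek \cite{DS}]\label{prop:DS}
For an $N\times k$ matrix with iid $N(0,1)$ entries and $t\ge0$, the norm exceeds $\sqrt N+\sqrt k+t$ with probability at most $e^{-t^2/2}$.
If $N\ge k$, the smallest singular value is below $\sqrt N-\sqrt k-t$ with probability at most $e^{-t^2/2}$.
\end{prop}

\begin{prop}[Gordon \cite{Gordon}]\label{prop:Gordon}
Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays with
$\E X_{ij}X_{i'j'}\ge\E Y_{ij}Y_{i'j'}$ for all indices, and with equality whenever $i=i'$.
Then, for all constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-c_{ij})$.
\end{prop}

By approximation this extends to continuous processes on compact index sets. We need the following standard consequence.

\begin{cor}\label{cor:Gordon}
Let $\Gamma\in\R^{n\times n}$ and $g,h\in\R^n$ have iid $N(0,1/n)$ entries, and let $T\subset\R^n\times\R^n$ be compact. Then
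\[
P\big[\exists (x,v)\in T:\ \Gamma x=v\big]\le
2P\big[\exists (x,v)\in T:\ \big\|v-\|x\|g\big\|\le|\ip hx|\big].
\]
\end{cor}

\begin{proof}
Let $\xi\sim N(0,1/n)$ be independent of $\Gamma$. Use indices $i=(x,v)\in T$ and unit vectors $j=w$, and put
\[
X=w^T\Gamma x+\xi\|x\|,\qquad Y=\|x\|\ip gw+\ip hx,\qquad c=\ip wv .
\]
The covariances differ by $(\|x\|\|x'\|-\ip x{x'})(1-\ip w{w'})/n$, which is non-negative and vanishes for $x=x'$.
The maxima over $w$ are $\|\Gamma x-v\|+\xi\|x\|$ and $\|v-\|x\|g\|+\ip hx$.
The first is non-positive when $\Gamma x=v$ and $\xi\le0$. Now apply Proposition~\ref{prop:Gordon} at level $0$.
\end{proof}

\subsection{Free convolution}

Free probability enters only in showing that our bounds are attained.
Let $G_\mu(\zeta)=\int(\zeta-x)^{-1}d\mu(x)$.
For a compactly supported law on $[0,\infty)$ with positive mean, let $\psi(t)$ be the integral of $tx/(1-tx)$. The $S$-transform is $\mathcal S(y)=\frac{1+y}{y}\psi^{-1}(y)$ near $y=0$.

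\begin{prop}\label{prop:free}
Let the $W_k$ be independent with iid $N(0,\sigma^2/n)$ entries, and let the $D_k$ be deterministic gates with $\lfloor n/2\rfloor$ active units.
\begin{enumerate}
\item[(i)] The symmetrized singular value distributions of $M$ and $M+\rho\,\Id$ converge weakly in probability to compactly supported laws $\mu$ and $\nu=\mu\boxplus\mu_\rho$, where $\mu_\rho=\frac12(\delta_\rho+\delta_{-\rho})$.
\item[(ii)] The $S$-transform of the limit law of $M^TM$ is the product of those of the limit laws of the $D_k^2$ and the $W_k^TW_k$. Each of the latter equals $1/(\sigma^2(1+y))$.
\item[(iii)] There are analytic self-maps $\omega_1,\omega_2$ of the upper half-plane, preserving the imaginary axis, with $G_\nu=G_\mu\circ\omega_1=G_{\mu_\rho}\circ\omega_2$ and $\omega_1(\zeta)+\omega_2(\zeta)=\zeta+1/G_\nu(\zeta)$.
\end{enumerate}
\end{prop}

By orthogonal invariance of the weights, conjugating each gate by its own orthogonal matrix does not change the law of these singular values.
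So the positions of the active units are irrelevant, and the $2p$ factors may be taken asymptotically free \cite{CS}.
Parts (i) and (ii) are then the rules for sums and products of $R$-diagonal elements \cite{HL,NS}.
Part (iii) is subordination \cite{BB} for symmetric laws.

\section{Singular Values of a Residual Block}
\label{sec:model}

\subsection{The block and its loss}

Given an input $z_1=z$, define
\[
u_k=W_kz_k+b_k,\qquad z_{k+1}=\phi(u_k)=D_ku_k\qquad(1\le k\le p).
\]
The output of the block is $z_{p+1}+\rho z$.
We call the $D_k$ the \emph{true gates} at $z$, and write $M(z)$ for the resulting product in \eqref{eq:M}.

Throughout, the weights are $N(0,\sigma^2/n)$ with $\sigma>0$, the biases are $N(0,\sigma_b^2/n)$, and all are independent.
The value $\sigma_b\ge0$ is arbitrary and may depend on $n$.
If a coordinate of $u_k$ vanishes, an independent fair coin sets its gate.
For fixed $z\ne0$ this almost surely happens only after an entirely inactive ReLU layer, and then $M(z)=0$ in any case.

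Let the trained layer produce $z=\phi(Wx+b)$ from a datum $x\ne0$, with gate $D$.
Both $z$ and $D$ are independent of the block, so we regard them as deterministic.
While the gates stay fixed, the quadratic part of the squared error is $\|A\,\Delta W x\|^2$ with $A=(M+\rho\,\Id)D$.
The linear map $\Delta W\mapsto A\,\Delta Wx$ has matrix $x^T\otimes A$, whose condition number is $\kappa(A)$.\footnote{Lemma 8 of \cite{RBB} uses $\operatorname{diag}(x)\otimes A$, which omits the cross terms between columns of $\Delta W$. The architecture enters through $\kappa(A)$ either way.}

\subsection{The limiting edges}

The function $m$ in \eqref{eq:m} is strictly increasing on $[0,\infty)$, analytic near this half-line, and at least $y+\frac12$.
It is a root of $2m^2-(1+\eta^2)(1+2y)m+2\eta^2y(1+y)=0$, which can be rewritten as
\begin{equation}\label{eq:mid}
\frac12\sum_{d\in\{1,\eta\}}\frac{d^2}{m-yd^2}=1,
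\qquad\text{and hence}\qquad
\frac12\sum_{d\in\{1,\eta\}}\frac{m}{m-yd^2}=1+y .
\end{equation}
We also record that
\begin{equation}\label{eq:prod}
(1+2y)^2\beta^2=\lambda^2+\beta^2,\qquad Z_+Z_-=\rho^2-\lambda^2 .
\end{equation}

\begin{lem}[Threshold and Monotonicity]\label{lem:edges}
We have $S_+>0$. Further, $S_-=0$ for $\rho\le\gamma$ and $S_->0$ for $\rho>\gamma$.
The ratio $K(\rho)=S_+/S_-$ is strictly decreasing on $(\gamma,\infty)$.
\end{lem}

\begin{proof}
The function $\lambda$ increases from $\gamma$ to $\infty$, and $Z_+\ge\max(\beta,\lambda)$ tends to $\infty$ at both ends of $(0,\infty)$.
By \eqref{eq:prod}, $Z_-(y)\to0$ as $y\to0$, and $Z_-(y)>0$ exactly when $\lambda(y)<\rho$.
This gives the first claims, and shows that both extrema are attained if $\rho>\gamma$.
Finally, $Z_\pm/\rho=\sqrt{1+s^2}\pm(1+2y)s$ with $s=\beta/\rho$.
For each $y$, therefore, $Z_+/\rho$ decreases strictly in $\rho$ and $Z_-/\rho$ increases strictly.
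\end{proof}

\section{Perturbation of Singular Values When Adding a Skip Connection}
\label{sec:disc}

A bound in terms of $\|M\|$ must allow for a most strongly stretched vector $x$ being sent in the direction $-x$.
We can do better when stretching forces rotation.
To express this we use the two coordinates of the scaled relative graph of Ryu, Hannah and Yin \cite{RHY}.

\begin{defi}
A pair $\lambda,\beta\ge0$ is \emph{admissible} for a matrix $M$ if, for all unit vectors $x$ and $x'=Mx$,
\begin{equation}\label{eq:adm}
\|x'\|^2\le\lambda^2+2\beta\,\|x'-\ip x{x'}x\| .
\end{equation}
\end{defi}

\begin{thm}[Disc Bound]\label{thm:disc}
If $(\lambda,\beta)$ is admissible for $M$, then for all $i$ and all $\rho\ge0$
\[
\Big|s_i(M+\rho\,\Id)-\sqrt{\rho^2+\beta^2}\Big|\le\sqrt{\lambda^2+\beta^2}.
\]
In particular, for $\rho>\lambda$,
\[
\kappa(M+\rho\,\Id)\le\frac{\big(\sqrt{\rho^2+\beta^2}+\sqrt{\lambda^2+\beta^2}\big)^2}{\rho^2-\lambda^2}.
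\]
Every $\lambda>0$ that exceeds the moduli of all real eigenvalues of $M$ belongs to an admissible pair.
\end{thm}

The pair $(\|M\|,0)$ recovers the bound $(1+\|M\|)/(1-\|M\|)$ of \cite[Theorem 22]{RBB}.
Positive values of $\beta$ remove the need for a small norm.

\begin{proof}
For a unit vector $x$ let $a=\ip x{Mx}$ and $b=\|Mx-ax\|$.
Condition \eqref{eq:adm} says that $a^2+(b-\beta)^2\le\lambda^2+\beta^2$.
The norm of $(M+\rho\,\Id)x$ is the length of the plane vector $(\rho,\beta)+(a,b-\beta)$, so the triangle inequality gives the bounds.
For the last claim, the compact set of unit vectors with $\|Mx\|\ge\lambda$ contains no eigenvector.
Hence $b$ is bounded away from zero on it, and a large $\beta$ will do.
\end{proof}

We will obtain admissible pairs from a norm that gives extra weight to one direction.

\begin{lem}[Weighted Norm]\label{lem:weighted}
Let $y>0$, $\lambda\ge0$, $\|h\|\le1$ and $\|x\|=1$. Suppose that
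\[
y\|x'\|^2+\ip h{x'}^2\le\lambda^2\big(y+\ip hx^2\big).
\]
Then \eqref{eq:adm} holds with $\beta=\lambda/\big(2\sqrt{y(1+y)}\big)$.
\end{lem}

\begin{proof}
Put $b=\|x'-\ip x{x'}x\|$ and $\Delta=\|x'\|^2-\lambda^2$. We may assume $\Delta>0$.
On a plane containing $x$ and $x'$, the matrix $N=\lambda^2xx^T-x'x'^T$ has trace $-\Delta$ and determinant $-\lambda^2b^2$.
Its eigenvalues there are thus $t\ge0$ and $-(t+\Delta)$, where $t(t+\Delta)=\lambda^2b^2$.
The hypothesis reads $y\Delta\le h^TNh$, so $y\Delta\le t$.
It follows that $y(1+y)\Delta^2\le\lambda^2b^2$, that is, $\Delta\le2\beta b$.
\end{proof}

\section{Influence of a Gate on the Weighted Norm}
\label{sec:gate}

The next inequality is the source of the function $m$.
It is deterministic, and so it applies even if the gate depends on $g$.

\begin{lem}[One Layer]\label{lem:layer}
Let $0<\eps\le1$, and let $D$ be a gate with active set $J$.
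Assume that $g,h\in\R^n$ satisfy $\|g\|^2\ge1-\eps$, and that the two-column matrix $[g,h]$ satisfies
$\|[g,h]_E\|^2\le(1+\eps)/2$ for $E=J$ and $E=J^c$.
Then, for all $y>0$, $t\in\R$ and $\xi\in\R^n$, the vector $x'=D(tg+\xi)$ obeys
\[
y\|x'\|^2+\frac{\ip h{x'}^2}{1+\eps}
\le m(y)\Big(1+\eps+\frac{2\eps}y\Big)\Big(yt^2+\frac{\|\xi\|^2}{1+\eps}\Big).
\]
\end{lem}

\begin{proof}
Write $m=m(y)$ and $B=m\,\Id-yD^2$, which is positive definite. Let
\[
Q=B^{-1/2}\Big[\sqrt{m/(1+y)}\;g,\ Dh\Big].
\]
Both $B$ and $D$ are scalar on $J$ and on $J^c$. Hence, by \eqref{eq:mid}, every $\alpha\in\R^2$ satisfies
\[
\|Q\alpha\|^2\le\frac{1+\eps}2\sum_{d\in\{1,\eta\}}\frac{\alpha_1^2\,m/(1+y)+\alpha_2^2d^2}{m-yd^2}=(1+\eps)\|\alpha\|^2 .
\]
The transpose has the same norm. Applying it to $B^{1/2}v$ with $v=tg+\xi$ gives
\[
\frac m{1+y}\ip gv^2+\ip h{x'}^2\le(1+\eps)\big(m\|v\|^2-y\|x'\|^2\big).
\]
With $c=(1+y)(1+\eps)$, the left side of the claim is therefore at most
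\[
m\big(\|v\|^2-\ip gv^2/c\big)\le m\big(\|v\|^2-2t\ip gv+ct^2\big)
=m\big(\|\xi\|^2+(c-\|g\|^2)t^2\big).
\]
It remains to note that $c-\|g\|^2\le y(1+\eps)+2\eps$.
\end{proof}

\section{The Gain of a Block Governs its Conditioning}
\label{sec:random}

We proceed in three steps:
\begin{enumerate}
\item Gaussian comparison reduces each layer to Lemma~\ref{lem:layer}, which bounds the singular values.
\item The bulk of the spectrum reaches these bounds.
\item Both facts survive changes in a small fraction of the gate entries, which makes them uniform.
\end{enumerate}
After that we turn to all regions, and to the comparison with $\rho=0$.

\subsection{Bounds at finite width}

For $0<\eps\le1$ let
\[
\lambda_\eps(y)=\lambda(y)\,(1+\eps+2\eps/y)^{p/2},\qquad
\beta_\eps(y)=\frac{\lambda_\eps(y)}{2\sqrt{y(1+y)}} .
\]

\begin{thm}[Finite Width]\label{thm:finite}
Let $n$, $p$ and $z\in\R^n$ be arbitrary, and let $0<\eps\le1$.
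With probability at least $1-6p\,2^p\,e^{-n\eps^2/288}$, the pair $(\lambda_\eps(y),\beta_\eps(y))$ is admissible for $M(z)$ for every $y>0$.
On this event, for all $i$, $\rho\ge0$ and $y>0$,
\[
\Big|s_i(M(z)+\rho\,\Id)-\sqrt{\rho^2+\beta_\eps(y)^2}\Big|\le(1+2y)\beta_\eps(y).
\]
The same holds if, in the product $M(z)$, each true gate $D_k$ has its entries switched on a deterministic set $F_k$.
\end{thm}

The sets $F_k$ affect only the product, and not the vectors $z_k$.
The proof borrows three known devices: conditioning on the forward pass (see \cite{Yang}), sign symmetry of the gates (see \cite{HN}), and the use of Gordon's inequality one layer at a time (see \cite{BPH}).

\begin{proof}
We prove the version with the sets $F_k$. Below, $D_k$ denotes the switched gate and $J_k$ its active set.

\emph{(i) Conditioning.}
Let $\hat z_k=z_k/\|z_k\|$, or a fixed unit vector if $z_k=0$, and let $\Pi_k=\Id-\hat z_k\hat z_k^T$.
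Since $z_k$ is independent of $W_k$, we may construct the weights recursively as
\begin{equation}\label{eq:split}
W_k=\sigma\big(a_k\hat z_k^T+\Gamma_k\Pi_k\big),
\end{equation}
where all entries of the vectors $a_k$ and matrices $\Gamma_k$ are iid $N(0,1/n)$.
Then $u_k=\sigma\|z_k\|a_k+b_k$.
Thus the $z_k$ and $D_k$ are functions of the $a_k$, the biases and the coins, and are independent of the $\Gamma_k$.

\emph{(ii) Comparison.}
Condition on the $a_k$, the biases and the coins.
Let $\mathcal T$ be the set of tuples $(x_1,\dots,x_{p+1},v_1,\dots,v_p)$ such that $\|x_1\|=1$,
\[
x_{k+1}=\sigma D_k\big(\ip{\hat z_k}{x_k}a_k+v_k\big)\qquad(1\le k\le p),
\]
and $(x,x')=(x_1,x_{p+1})$ violates \eqref{eq:adm} for one of the pairs $(\lambda_\eps(y),\beta_\eps(y))$.
Admissibility fails exactly when some tuple in $\mathcal T$ satisfies $v_k=\Gamma_k\Pi_kx_k$ for all $k$.

The set $\mathcal T$ is relatively open in a closed set, so it is an increasing union of compact sets. Fix one of them.
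Given the randomness in all constraints except the $k$-th, the tuples that satisfy those constraints form a compact set, and so do their images $(\Pi_kx_k,v_k)$.
Corollary~\ref{cor:Gordon} lets us replace the $k$-th constraint, at the cost of a factor $2$, by
\begin{equation}\label{eq:aux}
\big\|v_k-\|\Pi_kx_k\|\,g_k\big\|\le|\ip{\bar h_k}{x_k}|,\qquad \bar h_k=\Pi_kh_k,
\end{equation}
where $g_k,h_k$ are new vectors with iid $N(0,1/n)$ entries.
This constraint is again closed, so we can treat $k=1,\dots,p$ in turn.
Exhausting $\mathcal T$, we find that the failure probability is at most $2^p$ times the probability that some tuple in $\mathcal T$ satisfies \eqref{eq:aux} for all $k$.

\emph{(iii) A good event.}
We now remove the conditioning. Put $h_{p+1}=h_1$ and $\bar h_{p+1}=\bar h_1$.
Let $\mathcal G$ be the event that, for all $k\le p$ and $E\in\{J_k,J_k^c\}$,
\[
\big\|[a_k,g_k,\bar h_{k+1}]_E\big\|^2\le\frac{1+\eps}2,\qquad s_2([a_k,g_k])^2\ge1-\eps .
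\]
Let $t=\eps\sqrt n/12$. We may assume $t\ge2$, since otherwise the theorem asserts nothing.

Given $z_k$, negate the $i$-th row of $[a_k,g_k,h_{k+1}]$ and the $i$-th entry of $b_k$, and reverse the $i$-th coin.
This preserves the joint law and the outer product of the row with itself, but it switches the membership of $i$ in $J_k$.
The memberships are therefore independent fair coins, independent of these outer products.
So $\sqrt n\,\|[a_k,g_k,h_{k+1}]_E\|$ is distributed as the norm of a standard Gaussian $N\times3$ matrix, with $N$ an independent Binomial$(n,\frac12)$ variable.

Hoeffding's inequality gives $N\le n/2+t\sqrt n/2$, and hence $\sqrt N\le\sqrt{n/2}+t/\sqrt8$, except with probability $e^{-t^2/2}$.
Also, $\sqrt n\,\|\bar h_{k+1}-h_{k+1}\|$ is the modulus of a standard normal variable, and exceeds $t$ with probability at most $e^{-t^2/2}$.
By Proposition~\ref{prop:DS}, outside an event of probability $5e^{-t^2/2}$ both choices of $E$ satisfy
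\[
\sqrt n\,\big\|[a_k,g_k,\bar h_{k+1}]_E\big\|\le\sqrt{n/2}+t/\sqrt8+\sqrt3+2t\le\sqrt{n/2}\,(1+0.4\eps).
\]
Note that $(1+0.4\eps)^2\le1+\eps$.
Likewise $s_2([a_k,g_k])\ge1-2t/\sqrt n=1-\eps/6$, except with probability $e^{-t^2/2}$.
Altogether $P[\mathcal G^c]\le6p\,e^{-t^2/2}$.

\emph{(iv) Propagation.}
Suppose that $\mathcal G$ holds and that a tuple in $\mathcal T$ satisfies \eqref{eq:aux} for all $k$. Then
\[
x_{k+1}=\sigma D_k\big(\|x_k\|\tilde g_k+\xi_k\big),\qquad\|\xi_k\|\le|\ip{\bar h_k}{x_k}|,
\]
where $\tilde g_k=a_k\cos\alpha_k+g_k\sin\alpha_k$ for some angle $\alpha_k$.
Whatever the angle, $\tilde g_k$ and $\bar h_{k+1}$ satisfy the hypotheses of Lemma~\ref{lem:layer}.
For $V_k(x)=y\|x\|^2+\ip{\bar h_k}x^2/(1+\eps)$ we obtain
\[
V_{k+1}(x_{k+1})\le\sigma^2m(y)(1+\eps+2\eps/y)\,V_k(x_k).
\]
Since $V_{p+1}=V_1$, this gives $V_1(x_{p+1})\le\lambda_\eps(y)^2V_1(x_1)$ for every $y>0$.
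On $\mathcal G$ we have $\|\bar h_1\|^2\le1+\eps$, so Lemma~\ref{lem:weighted} yields \eqref{eq:adm} for every $y$.
This contradicts the definition of $\mathcal T$.
The failure probability is thus at most $2^pP[\mathcal G^c]$.
The bound on the singular values follows from Theorem~\ref{thm:disc}.
\end{proof}

\subsection{The exact limit}

From here on $p,\sigma,\eta,\rho$ are fixed unless stated otherwise.
We first locate the edges of the law $\nu$ of Proposition~\ref{prop:free}, by analytic continuation in the spirit of \cite{HKS}.

\begin{lem}\label{lem:support}
We have $\max\operatorname{supp}\nu\ge S_+$ and $\operatorname{dist}(0,\operatorname{supp}\nu)\le S_-$.
\end{lem}

\begin{proof}
\emph{(i) An equation for $G=G_\nu$.}
By \eqref{eq:mid}, the limit law of $D_k^2$ has $\psi(y/m(y))=y$, so its $S$-transform is $(1+y)/m(y)$.
The limit law of $M^TM$ therefore has $S$-transform $\lambda(y)^{-2}$.
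Let $q(y)=y(1+y)/\lambda(y)^2$, which equals $1/(4\beta(y)^2)$ for $y>0$, and let $Y$ be its analytic inverse near $0$.
For large $|\omega|$, the number $y=\omega G_\mu(\omega)-1$ is the value at $\omega^{-2}$ of the function $\psi$ of that law.
Hence $G_\mu(\omega)^2=(1+y)^2\omega^{-2}=q(y)$, that is,
\[
\omega G_\mu(\omega)=1+Y\big(G_\mu(\omega)^2\big).
\]

With probability tending to one, $s_i(M)\le(3\sigma)^{p-1}s_i(W_1)$ for all $i$.
The quarter-circle law then gives $\mu([-v,v])\ge cv$ for $0<v\le1$ and some $c>0$.
So $|G_\mu(iv)|\ge\mu([-v,v])/(2v)$ is bounded away from zero for bounded $v>0$.
Consequently, if $\zeta$ is on the positive imaginary axis and $G(\zeta)$ is small, then $\omega_1(\zeta)$ is large.
At such points Proposition~\ref{prop:free}(iii) gives $\omega_2G=\zeta G-Y(G^2)$.
Since $G=\omega_2/(\omega_2^2-\rho^2)$, we obtain
\begin{equation}\label{eq:G}
\big(\zeta G-Y(G^2)\big)\big(\zeta G-Y(G^2)-1\big)=\rho^2G^2 .
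\end{equation}

\emph{(ii) The upper edge.}
Equation \eqref{eq:G} extends analytically to a neighborhood of $\infty$.
For large real $\zeta>0$, the value $y=Y(G^2)$ is small and positive, $G=1/(2\beta(y))$, and $\zeta G-y$ is close to $1$.
Solving \eqref{eq:G} gives $\zeta=Z_+(y)$. Thus
\[
G(Z_+(y))=1/(2\beta(y))
\]
for small $y>0$.
If $\max\operatorname{supp}\nu<S_+$, both sides are real analytic on $(0,\infty)$ and agree there.
As $Z_+\to\infty$ at both ends, $Z_+(y_1)=Z_+(y_2)$ for some $y_1\ne y_2$.
Then $\beta(y_1)=\beta(y_2)$, and \eqref{eq:S} forces $y_1=y_2$, a contradiction.

\emph{(iii) The lower edge.}
Suppose that $\operatorname{dist}(0,\operatorname{supp}\nu)>S_-$.
Then $G$ is analytic near $[-S_-,S_-]$, with $G(0)=0$ and $G'(0)<0$, and \eqref{eq:G} holds near $0$.
For small real $\zeta>0$, the value $y=Y(G^2)$ is small and positive, $G=-1/(2\beta(y))$, and $\zeta G-y$ is close to $0$.
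This time \eqref{eq:G} gives $\zeta=Z_-(y)$.
In particular $Z_-$ is positive somewhere.
By the proof of Lemma~\ref{lem:edges}, it maps a bounded interval $(0,y_0)$ into $(0,S_-]$ and tends to $0$ at both ends.
The identity $G(Z_-(y))=-1/(2\beta(y))$ extends to this interval, on which $Z_-$ is not injective.
We reach the same contradiction as in (ii).
\end{proof}

\begin{lem}[Balanced Gates]\label{lem:bulk}
For every $\eps>0$ there are $\theta,c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$,
\[
s_1(M+\rho\,\Id)\ge S_+-\eps,\qquad s_n(M+\rho\,\Id)\le S_-+\eps
\]
simultaneously for all gates $D_1,\dots,D_p$ whose numbers of active units are within $\theta n$ of $n/2$.
\end{lem}

\begin{proof}
Let $U$ be either $(S_+-\eps,\infty)$ or $[0,S_-+\eps)$.
By Lemma~\ref{lem:support}, there is a Lipschitz function $f:[0,\infty)\to[0,1]$ that vanishes outside $U$ and has $\alpha=\int f(|x|)\,d\nu(x)>0$.

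Replace each $W_k$ by its nearest point, in Frobenius norm, in the convex set $\{\|W\|\le3\sigma\}$.
This map is a contraction, and it changes nothing except with probability $pe^{-n/2}$.
For fixed gates, the statistic $\frac1n\sum_if(s_i(M+\rho\,\Id))$ is now $O(n^{-1/2})$-Lipschitz in the weights, by the Hoffman--Wielandt inequality.
The entries have variance $\sigma^2/n$, so Gaussian concentration \cite{BLM} bounds the probability of a deviation $\alpha/4$ from the mean by $2e^{-c'n^2}$.

For gates with exactly $\lfloor n/2\rfloor$ active units, the mean does not depend on their positions and tends to $\alpha$.
There are at most $2^{np}$ such gate sequences.
By a union bound, each of them produces at least $\alpha n/2$ singular values in $U$.
Switching at most $\theta n+1$ entries in each gate alters $M$ by a matrix of rank at most $p(\theta n+1)$.
For $\theta\le\alpha/(4p)$, Weyl's inequality leaves a singular value in $U$.
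\end{proof}

We can now state the main result.

\begin{thm}[Exact Edges]\label{thm:main}
Fix $p\ge1$, $\sigma>0$, $\eta\in[-1,1)$, $\rho\ge0$ and $\eps>0$.
There is $\delta>0$ such that the following holds for all large $n$ and every deterministic set $\mathcal Z\subset\R^n\setminus\{0\}$ of at most $e^{\delta n}$ points.
With probability at least $1-e^{-\delta n}$,
\[
|s_1(M'+\rho\,\Id)-S_+|\le\eps,\qquad|s_n(M'+\rho\,\Id)-S_-|\le\eps
\]
for every product $M'=D_p'W_p'\cdots D_1'W_1'$ formed from weights $W_k'$ and their true gates at an input $z'$, where
\[
\max_k\|W_k'-W_k\|\le\delta\qquad\text{and}\qquad\|z'-z\|\le\delta\|z\|\ \text{ for some }z\in\mathcal Z .
\]
In particular, for deterministic $z\ne0$ and $\rho>0$, we have in probability
\[
\kappa(M(z)+\rho\,\Id)\longrightarrow
\begin{cases}K(\rho)=S_+/S_-&\text{if }\rho>\gamma,\\ \infty&\text{if }\rho\le\gamma.\end{cases}
\]
\end{thm}

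The perturbed weights and inputs may depend on the network in any way, and the radius $\delta$ does not shrink with $n$.
For zero biases the gates are invariant under positive scaling of the input.
Taking a net for $\mathcal Z$, we then cover all non-zero inputs in a fixed subspace of dimension up to $\delta n/\log(3/\delta)$.

\begin{proof}
It suffices to treat one point $z$ with failure probability at most $e^{-cn}$, and then to take $\delta\le c/2$.

\emph{(i) Nearby gates.}
Choose $y_+$ and $y_-$ with $Z_+(y_+)<S_++\eps/4$ and $Z_-(y_-)>S_--\eps/4$.
Choose $\eps_0\in(0,1]$ so small that replacing $\beta$ by $\beta_{\eps_0}$ moves these two values by less than $\eps/4$.
Apply Theorem~\ref{thm:finite} with $\eps_0$ to all choices of sets $F_k$ of size at most $\theta n$.
There are at most $(e/\theta)^{p\theta n}$ choices, so for small $\theta$ the total failure probability is exponentially small.

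Except with exponentially small probability, the number of active units of each true gate is within $\theta n$ of $n/2$.
After decreasing $\theta$, Lemma~\ref{lem:bulk} therefore applies with $\eps/2$ to all the switched gates.
We conclude that both estimates of the theorem hold with $\eps/2$ for the original weights and for all gates that differ from the true ones in at most $\theta n$ places per layer.

\emph{(ii) Nearby inputs and weights.}
Let $r_k^2=\sigma^2\|z_k\|^2+\sigma_b^2$.
Given the earlier layers, $u_k$ has iid $N(0,r_k^2/n)$ entries.
By Proposition~\ref{prop:DS} and Chernoff bounds, the following hold for all $k$, except with exponentially small probability:
\[
\|W_k\|\le3\sigma,\qquad\|z_{k+1}\|\ge r_k/2,\qquad
\#\big\{i:\ |u_k[i]|\le\theta r_k/(2\sqrt n)\big\}\le\theta n/2 .
\]
Here we used $\E\phi(\xi)^2\ge\frac12$ and $P[|\xi|\le\theta/2]\le\theta/\sqrt{2\pi}$ for a standard normal $\xi$.

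Suppose that $\|z_k'-z_k\|\le\delta_k\|z_k\|$ with $\delta\le\delta_k\le1$. With $C=3+2/\sigma$ we get
\[
\|u_k'-u_k\|\le(3\sigma+2)\delta_k\|z_k\|\le C\delta_kr_k .
\]
As $\phi$ is $1$-Lipschitz, we may take $\delta_{k+1}=2C\delta_k$, starting from $\delta_1=\delta$.
Moreover, $D_k'$ differs from $D_k$ in at most $\theta n/2+4C^2\delta_k^2n/\theta^2$ places, however ties are resolved.
For small $\delta$ this is at most $\theta n$, so (i) applies to $D_p'W_p\cdots D_1'W_1$.
This matrix differs from $M'$ in norm by at most $(3\sigma+\delta)^p-(3\sigma)^p$, which is below $\eps/2$ for small $\delta$.

\emph{(iii) The condition number.}
For $\rho>0$ and fixed gates, $\det(M+\rho\,\Id)$ is a non-zero polynomial in the weights.
There are finitely many gates, so $M(z)+\rho\,\Id$ is almost surely invertible and $\kappa=s_1/s_n$.
Now apply Lemma~\ref{lem:edges}.
\end{proof}

For a numerical comparison, take $p=\rho=1$.
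For absolute value and $\sigma^2=1/32$, the asymptotic bound of \cite[Theorem 38]{RBB} is $1.8028$, while the limit is $K\approx1.658$.
In this case $S_\pm$ agree with the edges for the circular operator in \cite{HKS}, and $K$ stays finite for all $\sigma^2<1$.
For ReLU and $\sigma^2=1$ we find $S_+\approx2.309$ and $S_-\approx0.136$, so that $K\approx17$, although $\|M\|\to1+1/\sqrt2>1$.

\subsection{Bounds for all regions}

Theorem~\ref{thm:main} cannot hold for all inputs.
For ReLU and $p=1$, some input activates every unit, and there $\|M\|\to2\sigma$ instead of $(1+1/\sqrt2)\sigma$.
Nevertheless, the cost of passing to all inputs is only subexponential in the depth.

A sign pattern $\pi\in\{\pm1\}^{np}$ determines gates, and hence a product $M_\pi$.
Call $\pi$ \emph{realized} if at some input all coordinates of $u_1,\dots,u_p$ are non-zero and have the signs $\pi$.
The next lemma adapts the sign symmetry argument of Wendel \cite{Wendel}.
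Bounds on the mean number of regions that do not depend on depth go back to Hanin and Rolnick \cite{HR}; here we also keep track of the Jacobian.

\begin{lem}[Counting Regions]\label{lem:count}
Let $\widetilde M=M_\pi$ for a uniformly random pattern $\pi$ independent of the network. For every $t\ge0$,
\[
\E\,\#\{\pi\text{ realized}:\ \|M_\pi\|>t\}\le(ep)^n\,P[\|\widetilde M\|>t].
\]
\end{lem}

\begin{proof}
Fix $\pi$ and freeze the gates accordingly.
The coordinates of $u_1,\dots,u_p$ become $np$ affine functions of the input, and $\pi$ is realized exactly when these functions take the strict signs $\pi$ somewhere.

Let $\Sigma_1,\dots,\Sigma_p$ be diagonal sign matrices, and let $\Sigma_0=\Id$.
The substitution $W_k\mapsto\Sigma_kW_k\Sigma_{k-1}$, $b_k\mapsto\Sigma_kb_k$ preserves the law of the network.
Since diagonal matrices commute, it turns the frozen $u_k$ into $\Sigma_ku_k$ and $M_\pi$ into $\Sigma_pM_\pi$. It thus preserves $\|M_\pi\|$.

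By the classical count of the cells of a hyperplane arrangement, $np$ affine functions on $\R^n$ take at most $\sum_{j\le n}\binom{np}j\le(ep)^n$ strict sign vectors.
So at most $(ep)^n$ of the $2^{np}$ substitutions make $\pi$ realized. Averaging over the substitutions gives
\[
P[\pi\text{ realized},\ \|M_\pi\|>t]\le(ep)^n\,2^{-np}\,P[\|M_\pi\|>t].
\]
Now sum over $\pi$.
\end{proof}

\begin{thm}[All Regions]\label{thm:all}
Let $n$ and $p$ be arbitrary. Put $L=\log(37p)$ and
\[
\Lambda=2\gamma\exp\big(\sqrt{3pL}+2L\big).
\]
With probability at least $1-e^{-n}$, every realized pattern satisfies $\|M_\pi\|\le\Lambda$.
If $\rho>\Lambda$, then on this event all of them satisfy $\kappa(M_\pi+\rho\,\Id)\le(\rho+\Lambda)/(\rho-\Lambda)$.
\end{thm}

The realized patterns account for all linear regions on which the Jacobian $M$ is non-zero.
Indeed, almost surely every frozen coordinate of $u_k$ is a non-constant function of the input, unless an earlier gate is the zero matrix.

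If $\sigma^2<2/(1+\eta^2)$, then $\Lambda\to0$ exponentially in $p$.
So $\kappa(M+\Id)\to1$ as $p\to\infty$ on all regions, with a bound independent of the width.
If $\sigma^2\ge2/(1+\eta^2)$, then at every depth $\kappa(M+\Id)$ diverges with the width at a single input, by Theorem~\ref{thm:main}.
The He variance is therefore the exact threshold for deep blocks.
Multiplying the norms of the layers would require $\sigma^2<1/4$.

\begin{proof}
Fix a unit vector $x$. By rotation invariance, $\|\widetilde Mx\|^2$ has the law of
\[
\gamma^2\prod_{k=1}^p\Big(\frac1n\sum_{i=1}^nX_{ki}\Big)\le\gamma^2\exp\Big(\frac1n\sum_{k,i}(X_{ki}-1)\Big).
\]
Here the $X_{ki}$ are iid copies of $X=\chi\xi^2$, where $\xi$ is standard normal and $\chi\in[0,2]$ is independent of $\xi$ with mean $1$.
For $0<s<1/4$, convexity in $\chi$ and the binomial series give
\[
\E e^{sX}\le\tfrac12\big(1+(1-4s)^{-1/2}\big)\le1+s+\frac{3s^2}{1-4s}.
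\]
Thus $\log\E e^{s(X-1)}\le3s^2/(1-4s)$.
The Chernoff bound for sub-gamma variables \cite[Section 2.4]{BLM} yields
\[
P\Big[\frac1n\sum_{k,i}(X_{ki}-1)>\sqrt{12pL}+4L\Big]\le e^{-nL}.
\]
The unit sphere has a $\frac12$-net of at most $5^n$ points, and $\|\widetilde M\|$ is at most twice the maximum of $\|\widetilde Mx\|$ over the net.
Hence $P[\|\widetilde M\|>\Lambda]\le5^ne^{-nL}$.
By Lemma~\ref{lem:count}, the failure probability is at most $(5e/37)^n\le e^{-n}$.
The last claim is Theorem~\ref{thm:disc} with $\beta=0$.
\end{proof}

\subsection{Blocks with and without a skip connection}

It remains to include the gate $D$ of the trained layer.
For invertible $A$ and $\eta\ne0$ we have
\begin{equation}\label{eq:D}
|\eta|\,\kappa(A)\le\kappa(AD)\le\kappa(A)/|\eta| .
\end{equation}
For ReLU and $D\ne0$, the non-zero singular values of $AD$ are those of $A$ restricted to a coordinate subspace, so $\kappa(AD)\le\kappa(A)$.
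In fact this restriction removes the threshold altogether.

\begin{prop}[ReLU at Any Variance]\label{prop:relu}
Let $\eta=0$, and fix $p$, $\sigma$, $\rho>0$ and $\theta>0$.
There is a constant $C$ such that, for large $n$ and with probability at least $1-(p+1)e^{-n/2}$,
\[
\kappa\big((M+\rho\,\Id)D\big)\le C
\]
simultaneously for all gates $D\ne0$, $D_1,\dots,D_p$ with at least $\theta n$ units active in $D_p$ and inactive in $D$.
\end{prop}

\begin{proof}
Write $A=M+\rho\,\Id$ and $R=(3\sigma)^p+\rho$.
Except with probability $pe^{-n/2}$, we have $\|A\|\le R$ for all gates.
Fix the gates, let $I$ and $J$ be the active sets of $D$ and $D_p$, and let $E=I\cap J$.

Let $0<s<1$. For a fixed unit vector $x\in\R^E$, the law of $Mx$ is rotation invariant in $\R^J$.
If $\|Ax\|\le\rho s$, then $Mx$ is non-zero and its direction lies in the cap of angular radius $\arcsin s$ around $-x$.
This cap has measure at most $s^{|J|-1}$.
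The unit sphere of $\R^E$ has a net of mesh $\rho s/(2R)$ with at most $(6R/(\rho s))^{|E|}$ points.
Since $|J|-|E|\ge\theta n$, the union bound over all gates and net points is at most
\[
2^{n(p+1)}(6R/\rho)^n\,s^{\theta n-1}.
\]
This is below $e^{-n}$ for a small fixed $s$ and large $n$.
Outside the exceptional events, $\|Ax\|\ge\frac12\rho s\|x\|$ on $\R^E$ for all the gates in question.

Now let $x\in\R^I$, and split it as $x=x'+x''$ with $x'\in\R^E$ and $x''\in\R^{I\setminus J}$.
As $Mx$ vanishes outside $J$, we have $\rho\|x''\|\le\|Ax\|$. It follows that
\[
\tfrac12\rho s\|x'\|\le\|Ax\|+R\|x''\|\le(1+R/\rho)\|Ax\| .
\]
So $\|Ax\|/\|x\|$ lies between two positive constants on $\R^I\setminus\{0\}$.
\end{proof}

\begin{thm}[When a Skip Connection Bounds the Condition Number]\label{thm:improve}
Fix $p$, $\sigma$, $\eta$ and $\rho>0$.
Let $z\ne0$ and the gate $D$ be deterministic, where $D$ has $n/2+o(n)$ active units.
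Put $\kappa_\rho=\kappa((M(z)+\rho\,\Id)D)$ and $\kappa_0=\kappa(M(z)D)$.
The following hold in probability as $n\to\infty$.
\begin{enumerate}
\item[(i)] $\kappa_0\to\infty$.
\item[(ii)] Let $\rho>\gamma$. Then $\kappa_\rho\to K(\rho)$ for absolute value, $\kappa_\rho\le K(\rho)+o(1)$ for ReLU, and $\kappa_\rho\le K(\rho)/|\eta|+o(1)$ otherwise.
\item[(iii)] Let $\rho\le\gamma$. Then $\kappa_\rho$ stays bounded for ReLU, and $\kappa_\rho\to\infty$ otherwise.
\end{enumerate}
In particular, $\kappa_\rho/\kappa_0\to0$ whenever $\rho>\gamma$ or $\eta=0$.
\end{thm}

\begin{proof}
For $\eta\ne0$ the matrix $M(z)$ is almost surely invertible.
All claims then follow from \eqref{eq:D} and Theorem~\ref{thm:main}, which we apply also at $\rho=0$.

Let $\eta=0$. Part (ii) follows from $\kappa(AD)\le\kappa(A)$.
The entries of the true gate $D_p$ are independent fair coins, so Proposition~\ref{prop:relu} applies with $\theta=1/5$ and gives (iii).

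For (i), let $r$ be the smallest number of active units among $D,D_1,\dots,D_p$. Then $r/n\to1/2$ in probability.
For any fixed gates, $MD$ has rank at most $r$, with equality for some choice of weights and hence for almost every choice.
So the smallest non-zero singular value of $M(z)D$ is almost surely $s_r$.
By \eqref{eq:split}, $W_1-\sigma\Gamma_1$ has rank at most one. Thus, with probability tending to one,
\[
s_r(M(z)D)\le(3\sigma)^{p-1}s_r(D_1W_1D)\le(3\sigma)^{p-1}\sigma\,s_{r-1}(D_1\Gamma_1D).
\]
The matrix $\Gamma_1$ is independent of the gates, and the non-zero block of $D_1\Gamma_1D$ has both dimensions $n/2+o(n)$.
By the quarter-circle law, the right side tends to $0$.

Finally, fix a unit vector $x$ with $Dx=x$.
Given the earlier layers, sign symmetry makes $D_k$ independent of the squared coordinates of $W_kD_{k-1}\cdots W_1x$.
The law of large numbers, applied layer by layer, gives $\|M(z)x\|\to\gamma$.
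Hence $s_1(M(z)D)$ stays away from $0$, which proves (i).
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For a Gaussian residual block, the extreme singular values of the true Jacobian have the explicit limits \eqref{eq:S}.
The skip connection need only exceed the root mean square gain of the bypassed layers, which is smaller than their operator norm.
For ReLU, the gate of the trained layer keeps the local loss surface well conditioned even below this threshold.
Thus ReLU tolerates larger weights than absolute value, although the sufficient conditions of \cite{RBB} suggest the opposite order.

These results concern dense Gaussian weights and a single skip connection.
They do not cover convolutional or uniformly distributed weights, and they say nothing about training beyond the ball in Theorem~\ref{thm:main}.
For all regions at once, we have identified the threshold only in the limit of large depth.
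The worst region at a fixed depth, and the true size of the subexponential factor in Theorem~\ref{thm:all}, remain to be determined.

\end{document}
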